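# The Limits of Risk Scheduling in Risk-Sensitive Policy Gradient: One Token versus Two

Claude

*Autonomous unpublished manuscript*

## Abstract

Risk-sensitive policy gradient trains on an exponential utility of the reward, with risk level $\beta$. Jiang et al. (2025) support the method with one-step bandit lemmas and leave open how $\beta$ should vary during training. We study this question for tabular softmax policies with deterministic rewards in $[0,1]$ and a unique optimal response.

We first consider exact gradient flow with schedules in $[0,B]$. For one-token responses with reward gap $\Delta$, if some schedule gives the optimum probability $2/3$ by time $T$, then the constant level $B$ does so by time $(B+1/\Delta)(9T+3)$. This holds for any number of arms and any initial policy. For two-token responses with graded rewards, the comparison fails exponentially. For every $n$ we construct $n$ tasks of size $O(M)$, each solved in time $O(M)$ at some constant level, such that no schedule solves two of them in time $e^{cM}$. Longer responses can force any prescribed finite sequence of risk ranges.

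Finally, we analyze the sampled algorithm RS-GRPO with group size at least three and step sizes in a fixed small range. For every $\beta_0>0$ there is a three-token task that risk-neutral training solves in $M\log M$ steps with high probability. On this task, any adaptive choice of levels $\beta_t\ge\beta_0$ samples the optimum within $t$ steps with probability only $O(\log t/M)$.

```
G_i ──► D_i : √M final tokens, rewards distributed as ν_i
 │
 └────► S_i : M final tokens, rewards distributed as μ_i
         └──► one key token ──► G_{i+1}     (G_{k+1} is the optimal response)
```

**Figure 1.** One stage of our construction. The risk level decides whether the gate $G_i$ favors the decoy $D_i$ or the search node $S_i$.

## 1 Introduction

Reinforcement learning can concentrate a language model on a mediocre solution before a better one is found. Jiang et al. (2025) propose to counter this with a risk-seeking objective, which they implement as RS-GRPO. Their analysis concerns one update of a softmax bandit. Standard policy gradient can lower the probability of the best arm (their Lemma 2), a large enough $\beta$ raises it (Lemma 3), and a still larger $\beta$ raises it by less (Lemma 4). They also report that their schedules for $\beta$ did not improve pass@1 over a fixed level, and they pose the design of an optimal schedule as an open problem.

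We ask how far this picture extends from one update to a whole run, and from bandits to policies that generate token by token. We call the common question the **scheduling problem**: given a largest permitted level $B$, how much can be gained by sometimes using less?

The answer depends on the length of the response. With one token, the gain has a bound that depends only on $B$ and the reward gap. With two tokens, the first token decides how much training each continuation receives. A disfavored continuation receives only logarithmically much, so the wrong risk level can delay learning exponentially. Any level can be the wrong one.

**Our contributions are the following.** All concern tabular softmax policies and deterministic rewards. The first three concern exact gradient flow with levels in $[0,B]$.

- **A lower bound for every schedule in bandits.** No schedule beats the constant level $B$ by more than a factor $O(B+1/\Delta)$, up to an additive term of the same order. After a rescaling of the advantage, the factor is an absolute constant whenever $B\Delta\ge1$. (Section 5.1.)
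- **Any sequence of levels can be necessary.** For any $k$ open ranges of $\beta$, some task with $2k$ tokens and graded rewards is solvable in linear time, but takes exponential time unless the schedule visits these ranges in order. (Section 5.2.)
- **No schedule is universal.** There are arbitrarily many two-token tasks, each easy at some constant level, of which any schedule solves at most one in subexponential time. (Section 5.2.)
- **RS-GRPO can explore exponentially worse than its baseline.** This holds on a three-token task for sampled groups of size at least three and small step sizes. (Section 6.)

## 2 Related Work

**RL Exploration.** Mei et al. (2020a) prove convergence rates for softmax policy gradient, and Mei et al. (2020b) show that leaving a suboptimal corner can take time inversely proportional to the initial probability of the best arm. Li et al. (2021) construct chain-like MDPs on which the method takes exponential time. More recently, Mei and Osband (2026) accelerate corner escape with a gated update, and Shang et al. (2026) classify the effects of imperfect rewards. Slow convergence is therefore well established. Our lower bounds concern tasks that the *same* algorithm solves quickly with different risk levels, and they hold against arbitrary schedules.

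**Risk-Sensitive RL.** Exponential-utility control goes back to Howard and Matheson (1972). The closest work to ours is Jiang et al. (2025). Hernandez et al. (2026) study the same group advantage up to scale. They identify its objective for binary rewards and for large groups, and show that the finite-group update is generally not a gradient otherwise. To our knowledge, no earlier result compares escape times over all risk schedules (Table 1).

**Table 1.** Comparisons between risk levels.

| Result | Response | Scope | Schedules | Sampled updates |
|---|---|---|---|---|
| Jiang et al., Lemmas 2–4 | one token | one step | ✗ | ✗ |
| Theorem 1 | one token | whole run | ✓ | ✗ |
| Theorems 2 and 3 | two or more tokens | whole run | ✓ | ✗ |
| Theorem 4 | three tokens | whole run | ✓ | ✓ |

**Borrowed Ideas.** Conservation of the sum of the logits is standard. The substitution $e^{-\theta}$ appears, for example, in Bengio et al. (2026, Appendix A). Ordering risk attitudes by concave transformations is due to Pratt (1964). That gradient dynamics play a disfavored action only logarithmically often is familiar from bandit analyses (Mei et al., 2020a; Walton, 2020).

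## 3 Background

A *task* is a finite prefix tree whose leaves are the responses $y$, with rewards $r(y)\in[0,1]$. There is a unique optimal response $a^*$, and $\Delta>0$ is its lead over the second-best reward. The policy $\pi_\theta$ has a separate softmax at each prefix. A one-token task is the bandit analyzed by Jiang et al.

Their objective and its gradient are
$$
J_\beta=\frac1\beta\log\mathbb E_\pi e^{\beta r},\qquad
\nabla J_\beta=\mathbb E_\pi\big[A_\beta(y)\nabla\log\pi(y)\big],\qquad
A_\beta(y)=\frac1\beta\Big(\frac{e^{\beta r(y)}}{\mathbb E_\pi e^{\beta r}}-1\Big).
$$
Expressions at $\beta=0$ are defined by continuity, so $J_0$ is the mean reward.

## 4 Risk Schedules

**Scale.** Changing $\beta$ changes both the direction and the size of the update. To separate these effects, we multiply the advantage by the increasing function
$$\lambda(\beta)=\frac{\beta}{1-e^{-\beta}}\in[1,1+\beta].$$
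At every level, the infimum of the possible rescaled advantages is then $-1$. Explicitly,
$$
\lambda(\beta)A_\beta(y)=\frac{v_\beta(r(y))-\mathbb E_\pi v_\beta(r)}{Z}\ge-1,\qquad
v_\beta(r)=\frac{e^{\beta r}-1}{e^\beta-1},\qquad
Z=\mathbb E_\pi e^{\beta(r-1)}. \tag{1}
$$
Here $v_\beta\in[0,1]$ and $Z\in[e^{-\beta},1]$.

**Escape Time.** A *schedule* $\beta_\bullet$ is a measurable map $t\mapsto\beta_t\in[0,B]$, where $B>0$. It defines the flow
$$\dot\theta=\lambda(\beta_t)\nabla J_{\beta_t}(\theta). \tag{2}$$
Its *escape time* $\tau(\beta_\bullet)$ is the first time at which $\pi(a^*)\ge2/3$. We write $\tau(\beta)$ for a constant level. A feedback rule produces some schedule on each run, so statements about all schedules also apply to feedback rules.

The *original flow* $\dot\theta=\nabla J_{\beta_t}$ is a time change of (2), slower by a factor between $1$ and $1+B$.

**Binary Rewards.** If $r\in\{0,1\}$, then $v_\beta(r)=r$, and (2) becomes $\dot\theta=\nabla J_0/Z$. This factorization is known (Hernandez et al., 2026; Yu et al., 2026). All schedules follow the same curve, and the level $B$ is fastest because $Z$ decreases in $\beta$. On a single task, the scheduling problem is therefore a question about graded rewards.

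## 5 When More Risk Is Better

All proofs are in Appendix C.

### 5.1 One Token

**Setup and Notation.** Consider $K$ arms with arbitrary initial logits, and let $p$ be the initial probability of $a^*$. Define
$$\rho=\frac{1-e^{-B}}{1-e^{-B\Delta}}\in[1,1/\Delta].$$

Our first result bounds the gain of every schedule, including one chosen with full knowledge of the task.

**Theorem 1.** *On a one-token task, every schedule in $[0,B]$ with finite escape time satisfies*
$$\tau(B)\le\rho\,\big(9\,\tau(\beta_\bullet)+3\big)$$
*and*
$$\tau(B)\le\tau(\beta_\bullet)+3\rho+2\rho K^2\log\big(1+\tau(B)/p\big).$$

When $B\Delta\ge1$, the first bound gives $\tau(B)\le15\,\tau(\beta_\bullet)+5$, whatever $K$ and $p$ are. The second shows that, for fixed $K$ and $\rho$, a schedule saves only a logarithmic amount of time.

In the original flow, the first bound holds with $\rho$ replaced by $\lambda(B)\rho\le B+1/\Delta$. The linear dependence on $B$ is necessary. With two equally likely arms of rewards $0$ and $1$, level $0$ escapes in constant time. Level $B$ moves each logit at speed at most $1/B$, so it needs time at least $(B\log2)/2$. Thus, for $B\Delta\ge1$, the slowdown in Lemma 4 of Jiang et al. is the only drawback of a high level, up to absolute constants, and rescaling removes it.

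### 5.2 Two or More Tokens

With longer responses, the useful risk levels can be prescribed freely.

**Theorem 2.** *Fix $B>0$ and sets $F_i\subseteq I_i\subseteq[0,B]$ for $i=1,\dots,k$, with $F_i$ nonempty and compact and $I_i$ relatively open. There are constants $c,C>0$ such that, for infinitely many $M$, some task has the following properties. It has at most $3kM$ responses of at most $2k$ tokens, gap at least $1/(k+1)$, and all initial logits zero. Moreover:*

*(a) For any $b_i\in F_i$, some schedule that holds the levels $b_1,\dots,b_k$ in turn has $\tau\le CM$.*

*(b) If a schedule in $[0,B]$ has $\tau\le e^{cM}$, there are times $0=t_0<t_1<\dots<t_k\le\tau$ such that, for each $i$, it spends time at least $cM$ in $I_i$ during $[t_{i-1},t_i]$.*

Three choices of the sets illustrate the theorem.

- *Risk-seeking can create the trap.* Take $k=1$, $F_1=\{0\}$ and $I_1=[0,\beta_0)$. Standard policy gradient escapes in linear time, while every schedule in $[\beta_0,B]$ takes exponential time.
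- *Annealing can run in the wrong direction.* Take $k=2$ with $I_1$ entirely below $I_2$. An increasing schedule succeeds, while every non-increasing one takes exponential time. This includes the linear decay, cosine decay and switch to mean reward that Jiang et al. tried.
- *No bounded number of switches suffices.* If the $I_i$ alternate between two disjoint ranges, a fast schedule must cross between them $k-1$ times.

One might still hope for a schedule that cycles through all levels and so serves every task. The next result rules this out.

**Theorem 3.** *Fix distinct levels $b_1,\dots,b_n\in[0,B]$. There are $c,C>0$ such that, for infinitely many $M$, there are $n$ two-token tasks with at most $3M$ responses each, gap at least $1/2$ and all initial logits zero, for which:*

*(a) Task $j$ has $\tau(b_j)\le CM$.*

*(b) Every schedule in $[0,B]$ has $\tau\le e^{cM}$ on at most one of the tasks.*

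The tasks can be viewed as $n$ prompts with separate parameters and a shared risk level. Then (b) applies even to a controller that knows all the rewards and observes the whole policy. Theorems 2 and 3 also hold for the original flow, with different constants.

## 6 The Sampled Algorithm

Theorems 2 and 3 keep $B$ fixed as $M$ grows. The levels thus stay below the threshold $\Delta^{-1}\log(1/\pi(a^*))$ used to prove Lemma 3 of Jiang et al. With a fixed group size, we obtain a separation without any cap.

At step $t$, draw $y_1,\dots,y_N$ independently from the policy and update
$$
\theta\leftarrow\theta+\frac{\alpha_t}{N}\sum_{i}\hat A_i\nabla\log\pi(y_i),\qquad
\hat A_i=\frac1{1-e^{-\beta_t}}\bigg(\frac{e^{\beta_tr(y_i)}}{\frac1N\sum_je^{\beta_tr(y_j)}}-1\bigg). \tag{3}
$$
This is RS-GRPO with our rescaling. At $\beta_t=0$ it is the baseline of Jiang et al., namely GRPO (Shao et al., 2024) without division by the standard deviation.

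**Theorem 4.** *Fix $N\ge3$ and $\beta_0>0$. There are $\alpha_1>0$ and, for each $M$, a task with $2M+2$ responses of at most three tokens, four reward values and initial probability $\pi(a^*)=1/(2M+2)$, such that the following hold for each fixed $\alpha_0\in(0,\alpha_1]$.*

*(a) With $\beta_t=0$ and $\alpha_t=\alpha_0$, the policy reaches $\pi(a^*)\ge2/3$ within $M\log M$ steps, with probability tending to $1$ as $M\to\infty$.*

*(b) Let $\beta_t\ge\beta_0$ and $\alpha_t\in[\alpha_0,\alpha_1]$ depend arbitrarily on the history before step $t$. The probability that $a^*$ is sampled in the first $t$ steps is at most $C\log(2+t)/M$, where $C$ depends only on $N$, $\beta_0$ and $\alpha_0$.*

The unscaled estimator with step size $\alpha\le\alpha_1$ and levels in $[\beta_0,B]$ is covered by taking $\alpha_0=\alpha/(1+B)$. For comparison, the untrained policy samples $a^*$ within $O(M)$ steps in expectation.

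## 7 Conclusion

In the bandit model of Jiang et al., the case for risk-seeking extends from one step to the whole gradient flow. With a rescaled advantage and $B\Delta\ge1$, the largest constant level is optimal among all schedules up to absolute constants. For graded rewards, this extension stops at one token. Two tokens already admit tasks on which risk-seeking is exponentially slower than mean-reward training, and families of tasks that no single schedule serves. Appendix A lists what remains open.

## Appendix A Limitations

Theorems 1–3 concern gradient flow. Theorem 4 concerns on-policy updates without clipping, regularization or filtering. We do not determine the best dependence on $\Delta$ in Theorem 1 when $B\Delta\ll1$. Theorem 3 does not restrict rules that choose a separate level for each prompt.

Our examples are worst cases with graded rewards and no parameter sharing. They do not contradict the language-model experiments of Jiang et al., which use binary rewards.

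## Appendix B Details of the Constructions

### B.1 Reward Laws with Prescribed Preferences

Write $\mu(v_\beta)$ for the mean of $v_\beta$ under a reward law $\mu$, and fix $\eta=e^{-B}/8$.

**Lemma 5.** *Let $F\subseteq I\subseteq[0,B]$, with $F$ nonempty and compact and $I$ relatively open. Any nonempty open interval in $[0,1]$ carries finitely supported laws $\mu,\nu$ with rational weights such that $\max\operatorname{supp}\nu>\max\operatorname{supp}\mu$ and, for some $\delta>0$, the function $h^0(\beta)=\mu(v_\beta)-\nu(v_\beta)$ satisfies*
$$h^0>0\ \text{on }F,\qquad h^0\le\eta\delta\ \text{on }[0,B],\qquad h^0\le-\delta\ \text{on }[0,B]\setminus I.$$

*Proof.* The functions $\beta\mapsto v_\beta(r)-v_\beta(r')$, with $r,r'$ in the interval, span a dense subspace of $C[0,B]$. To see this, suppose a finite signed measure $\xi$ annihilates them. Differentiating repeatedly in $r$ at a point $r_0$ shows that all moments of $\frac{\beta}{e^\beta-1}e^{\beta r_0}\,\xi(d\beta)$ vanish. Hence $\xi=0$, and density follows from the Hahn–Banach and Riesz theorems.

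Take a continuous function with values in $[-2,\eta/2]$ that equals $\eta/2$ on $F$ and $-2$ outside $I$. Approximate it within $\eta/8$ by a finite sum $\sum_rc_rv_\beta(r)$ with rational $c_r$ and $\sum_rc_r=0$. Add a small positive rational multiple of $v_\beta(r')-v_\beta(r'')$, where $r''$ exceeds $r'$ and all points used so far, keeping the total error below $\eta/4$. The positive and negative parts of the coefficients have equal mass, which we call $1/\delta$. Normalize them to obtain $\mu$ and $\nu$. ∎

### B.2 The Task for Theorems 2 and 3

Apply Lemma 5 to $(F_i,I_i)$ on the interval $(\frac{i-1}{k+1},\frac i{k+1})$, obtaining $\mu_i,\nu_i,\delta_i$ and $h_i^0$. Let $m$ be a large common multiple of all denominators, and put $M=m^2$. Stage $i$ has three nodes (Figure 1).

- The gate $G_i$ has two tokens, leading to $S_i$ and $D_i$.
- The decoy $D_i$ has $m$ final tokens whose rewards have empirical law $\nu_i$.
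- The search node $S_i$ has $M$ final tokens whose rewards have empirical law $\mu_i$. It also has one *key* token, leading to $G_{i+1}$.

The root is $G_1$, and $G_{k+1}=a^*$ has reward $1$. All logits start at zero.

Let $\gamma>0$ be the minimum of $v_\beta(r)-v_\beta(r')$ over $\beta\in[0,B]$ and rewards $r>r'$ occurring in the task. Fix $\varepsilon>0$ with $5\varepsilon\le\min\{\gamma/4,\eta\delta_1,\dots,\eta\delta_k\}$. Neither constant depends on $M$.

### B.3 The Task for Theorem 4

The root chooses between $S$ and $D$, initially with equal probabilities.

- The node $S$ has two final tokens. One is $a^*$, with reward $1$ and initial conditional probability $1/(M+1)$. The other has reward $1/3+\kappa$.
- The node $D$ has $M$ equally likely *filler* tokens. Each is followed by its own choice, initially fair, between final tokens of rewards $2/3$ and $0$.

The constant $\kappa\in(0,1/6]$ is chosen in Appendix C.5 and depends only on $N$ and $\beta_0$.

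## Appendix C Deferred Proofs

### C.1 Dynamics at One Prefix

For a prefix $x$, let $\pi(x)$ be the probability of reaching it. Define its value and its *clock* by
$$V(x)=\mathbb E[v_{\beta_t}(r)\mid x]\in[0,1],\qquad R_x(t)=\int_0^t\frac{\pi(x)}{Z}\,dt'.$$
Then $\pi(x)\le\dot R_x\le e^B$. If token $a$ at $x$ has conditional probability $\pi_a$ and value $V_a$, then (1) and (2) give
$$d\theta_a=\pi_a\,(V_a-V(x))\,dR_x. \tag{4}$$
Put $\Phi(\ell)=\ell+e^\ell$ and $\psi(\ell)=\Phi(\ell)-\Phi(-\ell)=2\ell+2\sinh\ell$. If $\ell$ is the log-odds of a probability $P$, then $\Phi'(\ell)=1/(1-P)$ and $\psi'(\ell)=1/(P(1-P))$.

**Lemma 6.** *Consider a prefix with $d$ tokens and clock $R$, under any schedule. In (i), (ii) and (iv), assume equal initial logits.*

*(i) While $R\le d/4$, every token has probability at most $2/d$, and the token distribution is within $4R/d$ of uniform in total variation.*

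*(ii) If $V_a\ge V_b$ at all times, then $\pi_a\ge\pi_b$ at all times.*

*(iii) Let $U$ be a nonempty proper set of tokens, with total probability $P$ and log-odds $\ell$. Whenever its tokens share the largest probability, and share a value exceeding all others by at least $\gamma$,*
$$d\psi(\ell)\ge\gamma\,dR/|U|,\qquad d\Phi(\ell)\ge\gamma P\,dR/|U|.$$

*(iv) Suppose there are two tokens, leading to $S$ and $D$. Let $\ell$ be the log-odds of $S$, and let $h=V(S)-V(D)$. Then*
$$d\psi(\ell)=2h\,dR,\qquad d\Phi(\ell)=2h\,dR_S,\qquad d\Phi(-\ell)=-2h\,dR_D,$$
*and $|\ell(t)|\le\log(1+2e^Bt)$.*

*Proof.* (i) Let $q=\max_a\pi_a$. By (4), $|d\log\pi_a|\le2q\,dR$. Hence $1/q\ge d-2R\ge d/2$, and then $\pi_a\ge e^{-4R/d}/d$ for every $a$.

(ii) By (4), $d(e^{-\theta_b}-e^{-\theta_a})=(V_a-V_b)\,dR/\sum_ce^{\theta_c}\ge0$.

(iii) Write $A_a=V_a-V(x)$ and fix $a\in U$. The derivative $d\ell/dR$ is a weighted average of $\pi_aA_a-\pi_bA_b$ over $b\notin U$. Since $\pi_b\le\pi_a$, each term is at least
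$$\pi_a\min\{A_a,A_a-A_b\}\ge\gamma P(1-P)/|U|.$$
Multiply by $\psi'$ or $\Phi'$.

(iv) If $S$ has conditional probability $P$, then $d\ell=2P(1-P)h\,dR$, $dR_S=P\,dR$ and $dR_D=(1-P)\,dR$. This gives the identities. The first implies $\sinh|\ell|\le R\le e^Bt$. ∎

### C.2 Proof of Theorem 1

Shift the rewards so that $r(a^*)=1$, which leaves the flow unchanged. Normalize the logits so that $\sum_je^{\theta_j(0)}=1$. Let $T=\tau(\beta_\bullet)$. Bars mark the run at constant level $B$, whose time variable is $s$. Define
$$
u_j=e^{B(r_j-1)},\qquad w_j=e^{-\theta_j},\qquad
W=\sum_j\frac{u_j^{\beta_t/B}}{w_j},\qquad
Q_j=\frac{u_j^{\beta_t/B}}{w_jW}.
$$
Since $\sum_jQ_j=1$, we can account for elapsed time by *charging* arm $j$ at rate $Q_j$. We compare the charges of the two runs.

**Step 1: a concave representation.** By (4), $\sum_j\theta_j$ is constant, so $\prod_jw_j$ has the same value throughout both runs. Also,
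$$\dot w_j=-\frac{v_{\beta_t}(r_j)-V}{W},\qquad V=\mathbb E_\pi v_{\beta_t}(r). \tag{5}$$
As a function of $u=e^{B(r-1)}$, the utility $v_\beta$ has derivative $\lambda(\beta)u^{\beta/B-1}/B$. It is therefore concave for $\beta\le B$ and affine for $\beta=B$. Integrating (5) gives
$$w_j(t)=w_j(0)-f_t(u_j),\qquad \bar w_j(s)=w_j(0)-\bar f_s(u_j),$$
with $f_t$ concave and $\bar f_s$ affine.

Let $\sigma_j(t)=f_t'(u_j)$, and let $\bar\sigma(s)$ be the slope of $\bar f_s$. These functions start at zero and are absolutely continuous and strictly increasing. The formula for the derivative of $v_\beta$ gives
$$
Q_j\,dt=\frac{Bu_j}{\lambda(\beta_t)}\frac{d\sigma_j}{w_j},\qquad
\bar Q_j\,ds=\frac{Bu_j}{\lambda(B)}\frac{d\bar\sigma}{\bar w_j}. \tag{6}
$$
For any $t$ and $s$, the function $g=f_t-\bar f_s$ is concave, and $g(u_j)=\bar w_j(s)-w_j(t)$. Since the products of the $w_j$ agree, $\max_jg(u_j)\ge0$.

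**Step 2: covered arms.** Call arm $j$ *covered* at time $s$ if $\bar\sigma(s)\le\sigma_j(T)$. In that case, choose $t\le T$ with $\sigma_j(t)=\bar\sigma(s)$. Then $g'(u_j)=0$, so $g$ is maximized at $u_j$. Hence $\bar w_j(s)\ge w_j(t)$.

Integrating (6) over the common slope, and using $\lambda(\beta_t)\le\lambda(B)$, we obtain
$$\int_{\{s:\ j\text{ covered}\}}\bar Q_j\,ds\le\int_0^TQ_j\,dt. \tag{7}$$
The total charge to covered arms is therefore at most $T$.

**Step 3: two bounds for uncovered arms.** If $j$ is uncovered at time $s$ and $t\le T$, then $g'(u_j)<0$. So $g$ decreases on $[u_j,1]$, which gives
$$\bar w_j(s)-\bar w_*(s)\ge w_j(t)-w_*(t). \tag{8}$$
Now fix any $s_1$ such that $\bar\pi_*<1/2$ on $[0,s_1]$. Every suboptimal arm has $1-v_B(r_j)\ge1/\rho$, so $1-\bar V\ge1/(2\rho)$ on this interval. Applying (5) to $a^*$ gives, for every $j$,
$$\bar Q_j\,ds\le2\rho\,\frac{u_j}{\bar w_j}\,|d\bar w_*|. \tag{9}$$
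In particular, $\bar Q_*\,ds\le2\rho\,d\bar\theta_*$. Both $w_*$ and $\bar w_*$ are strictly decreasing. We split $[0,s_1]$ according to whether $\bar w_*\ge w_*(T)$.

**Step 4: the early part.** While $\bar w_*(s)\ge w_*(T)$, choose $t\le T$ with $w_*(t)=\bar w_*(s)$. By (8), every uncovered arm has $\bar w_j(s)\ge w_j(t)$. In the scheduled run, (5) gives
$$dt\ge W\,|dw_*|\ge\sum_j\frac{u_j}{w_j}\,|dw_*|.$$
Together with (9), this bounds the early charge to uncovered arms by $2\rho T$.

**Step 5: the late part.** Suppose $\bar w_*(s)<w_*(T)$. At $t=T$ the right side of (8) is nonnegative. Hence every uncovered arm satisfies
$$\bar w_j(s)/\bar w_*(s)\ge w_j(T)/w_*(T).$$
Since $\pi_*(T)\ge2/3$, the uncovered suboptimal arms have total probability at most $\bar\pi_*/2$. As $u_j\le1$, all uncovered arms together are charged at rate at most $\frac32\bar Q_*$. Their late charge is thus at most $3\rho\,(\bar\theta_*(s_1)-\theta_*(T))$.

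To bound this difference, note that $\bar\pi_*(s_1)<1/2$. The covered suboptimal arms must therefore have total probability at least $\bar\pi_*/2$ at time $s_1$. These arms were covered at all earlier times. Since $v_B(r_j)\le u_j$, we have $\dot{\bar\theta}_j\le\bar Q_j$, so (7) gives $\bar\theta_j(s_1)\le\theta_j(0)+T$ for each of them. In the scheduled run, $\dot\theta_j\ge-1$ by (1). Consequently,
$$
e^{\bar\theta_*(s_1)}\le2e^T\sum_{j\ne*}e^{\theta_j(0)},\qquad
e^{\theta_*(T)}\ge2\sum_{j\ne*}e^{\theta_j(T)}\ge2e^{-T}\sum_{j\ne*}e^{\theta_j(0)}.
$$
The difference is at most $2T$, and the late charge is at most $6\rho T$.

**Step 6: conclusion.** Adding the charges gives $s_1\le(1+8\rho)T\le9\rho T$. So $\bar\pi_*$ is at least $1/2$ by time $9\rho T$. From then on, Lemma 6(iii) applies with $U=\{a^*\}$ and $\gamma=1/\rho$. Since $\psi(\log2)<3$, a further time $3\rho$ suffices to reach $2/3$. This proves the first bound.

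For the second, (8) at $t=T$ shows that every uncovered arm has $\bar Q_j\le\bar Q_*$. Hence
$$s_1\le T+2\rho K\,(\bar\theta_*(s_1)-\theta_*(0)).$$
By (1), $\dot{\bar w}_j\le1/\sum_ie^{\bar\theta_i}\le1/p$, and $w_j(0)\ge1$. Conservation of the sum of the logits then gives
$$\bar\theta_*(s_1)-\theta_*(0)=\sum_{j\ne*}\log\frac{\bar w_j(s_1)}{w_j(0)}\le K\log(1+s_1/p).$$
Use $s_1\le\tau(B)$ in the logarithm and add the final $3\rho$. ∎

### C.3 Proof of Theorem 2

Use the task of Appendix B.2. Implicit constants do not depend on $M$ or on the schedule. Let $P_i$ be the conditional probability of key $i$. Let $\ell_i$ be the log-odds of $S_i$ at gate $i$, and let $h_i=V(S_i)-V(D_i)$.

The key's value always exceeds the other values at $S_i$ by at least $\gamma$. By Lemma 6(ii), probabilities at $S_i$ and $D_i$ are ordered like the values. Chebyshev's sum inequality therefore gives, at all times,
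$$V(S_i)\ge\mu_i(v_{\beta_t}),\qquad V(D_i)\ge\nu_i(v_{\beta_t}). \tag{10}$$
Lemma 6(iii) always applies to the key, so $P_i$ never decreases.

While $R_{S_i}\le\varepsilon M$, Lemma 6(i) gives $P_i\le2/M$ and, for large $M$,
$$V(S_i)\le\mu_i(v_{\beta_t})+5\varepsilon. \tag{11}$$
During this period, (10), (11) and Lemma 5 imply
$$h_i\le2\eta\delta_i\ \text{ always},\qquad h_i\le-\delta_i/2\ \text{ when }\beta_t\notin I_i. \tag{12}$$

**Part (a).** Let $h_0=\min_i\min_{F_i}h_i^0\in(0,1]$. Choose $0<\zeta\le\gamma$ with $(1-\zeta)^{2k}\ge2/3$. In phase $i$, hold the level $b_i$ until $P_i=1-\zeta$. We show by induction that the starting time $t'$ of phase $i$ has three properties:

1. $t'=O(M)$.
2. $R_{G_i}(t')=O(\log M)$.
3. From time $t'$ on, every token on the path to $G_i$ has conditional probability at least $1-\zeta$.

They hold for $i=1$. Consider phase $i$ for as long as $t\le M^2$ and $R_{D_i}\le h_0m/8$. Lemma 6(i) and (10) give $h_i\ge h_0/2$. By Lemma 6(iv),
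$$
h_0\big(R_{D_i}(t)-R_{D_i}(t')\big)\le\Phi(-\ell_i(t'))+\ell_i(t)
\le1+2R_{D_i}(t')+\log(1+2e^BM^2).
$$
Thus $R_{D_i}=O(\log M)$. Since $m=\sqrt M$, the restriction on $R_{D_i}$ is never reached before time $M^2$.

By property 3, $\dot R_{G_i}\ge2/3$, so
$$R_{S_i}=R_{G_i}-R_{D_i}\ge\tfrac23(t-t')-O(\log M).$$
The key starts with log-odds $-\log M$, and $\psi(-\log M)=-O(M)$. By Lemma 6(iii), it reaches probability $1-\zeta$ while $R_{S_i}=O(M)$. The phase therefore lasts $O(M)$, which gives property 1 for the next phase.

Since $dR_{G_{i+1}}=P_i\,dR_{S_i}$, the second inequality in Lemma 6(iii) bounds $\gamma R_{G_{i+1}}$ by the increase of $\Phi$ along the key's log-odds. At the end of the phase, this increase is $O(\log M)$. This gives property 2.

At that time $R_{S_i}\ge M/4$, by Lemma 6(i). Lemma 6(iv) then gives $\Phi(\ell_i)\ge h_0M/4-O(\log M)$, so the gate chooses $S_i$ with probability at least $1-\zeta$. Afterwards, at every level,
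$$h_i\ge(1-\zeta)V(G_{i+1})-V(D_i)\ge\gamma-\zeta\ge0.$$
So this probability never decreases, which gives property 3.

At the end of phase $k$, we have $\pi(a^*)\ge(1-\zeta)^{2k}\ge2/3$.

**Part (b).** Let $t_i$ be the first time at which $R_{S_i}=\varepsilon M$. Escape requires every $P_i\ge2/3$, so $t_i\le\tau$. Moreover,
$$R_{S_{i+1}}(t_i)\le R_{G_{i+1}}(t_i)\le\frac2M\,\varepsilon M\le1.$$
Hence $t_1<\dots<t_k$ for large $M$.

Let $L_i$ be the time spent in $I_i$ during $[t_{i-1},t_i]$. Let $X$ be the part of $R_{S_i}(t_i)$ accumulated while $\beta_t\in I_i$. Then $X\le1+e^BL_i$. By Lemma 6(iv), (12) and $h_i\le1$,
$$
-1-\log(1+2e^B\tau)\le\Phi(\ell_i(t_i))-\Phi(0)
=2\int_0^{t_i}h_i\,dR_{S_i}\le2X-\delta_i(\varepsilon M-X).
$$
Therefore
$$(2+\delta_i)(1+e^BL_i)\ge\delta_i\varepsilon M-1-\log(1+2e^B\tau).$$
For small enough $c$ and large $M$, the assumption $\tau\le e^{cM}$ gives $L_i\ge cM$. ∎

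### C.4 Proof of Theorem 3

Choose disjoint relatively open neighborhoods of $b_1,\dots,b_n$. For each $j$, build the task of Appendix B.2 with $k=1$, $F=\{b_j\}$ and $I$ the corresponding neighborhood. Use a common $m$ and a common $\varepsilon$. Part (a) follows from Theorem 2(a).

For (b), let $t^\circ=\varepsilon e^{-B}M/2$. The schedule spends more than half of $[0,t^\circ]$ in at most one neighborhood. Fix any task other than the corresponding one, and drop the stage index.

**The decoy is learned by time $t^\circ$.** On $[0,t^\circ]$ we have $R_S\le\varepsilon M/2$, so (12) applies. The root's clock has rate in $[1,e^B]$. Hence
$$
\psi(\ell(t^\circ))\le2\cdot2\eta\delta\cdot e^B\frac{t^\circ}2-2\cdot\frac\delta2\cdot\frac{t^\circ}2=-\frac{\delta t^\circ}4.
$$
It follows that $\ell(t^\circ)<0$ and $\Phi(-\ell(t^\circ))=\Omega(M)$. By Lemma 6(iv), $R_D(t^\circ)=\Omega(M)$.

Apply Lemma 6(iii) to the set $U$ of highest-reward tokens at $D$. Its initial probability is a positive constant, and $R_D(t^\circ)/|U|=\Omega(\sqrt M)$. For large $M$, its probability is therefore at least $1-\gamma/4$ from time $t^\circ$ on.

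**No later level can recover quickly.** The reward of $U$ exceeds every reward in the support of $\mu$. So $V(D)\ge\mu(v_{\beta_t})+3\gamma/4$ after time $t^\circ$, at every level.

Let $t_1$ be the first time at which $R_S=\varepsilon M$. Escape cannot occur earlier, so we may assume $t_1<\infty$. By (11), $h\le-\gamma/2$ on $[t^\circ,t_1]$, and $R_S$ grows by at least $\varepsilon M/2$ on this interval. Lemma 6(iv) gives
$$-\log(1+2e^Bt_1)\le\Phi(\ell(t_1))\le1-\gamma\varepsilon M/2.$$
Thus $\tau\ge t_1>e^{cM}$ for small $c$ and large $M$. ∎

### C.5 Proof of Theorem 4

Use the task of Appendix B.3. The advantages in (3) sum to zero and are at least $-1$. Their sum over any subset of the group therefore has absolute value at most $N$.

Call a group *mixed* if it enters both branches of the root. The log-odds $\ell_t$ of a given branch changes by
$$
\xi_t=\frac{2\alpha_t}N\sum_{i\in\text{branch}}\hat A_i
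=\frac{2\alpha_t}{N(1-e^{-\beta_t})}\sum_{i\in\text{branch}}\ \sum_{j\notin\text{branch}}\frac{U_i-U_j}{\sum_lU_l},
\qquad U_i=e^{\beta_tr(y_i)}. \tag{13}
$$
This vanishes unless the group is mixed, and $|\xi_t|\le2\alpha_t$. Let $q_t$ be the probability of the branch.

**Lemma 7.** *Let $0<c\le1$ and $\alpha_t\in[\alpha_0,c/8]$. Suppose $\mathbb E[\xi_t\mid\text{past, mixed}]\le-c\alpha_t$ at every step before a stopping time $\chi$. Then*
$$\mathbb E\sum_{s<t\wedge\chi}q_s\le\frac2{c\alpha_0}\big(1+\log(1+2Nt)\big).$$

*Proof.* A group is mixed with probability between $q(1-q)$ and $Nq$. Since $e^\xi\le1+\xi+\xi^2$ for $|\xi|\le1$, the expected change of $\Phi(\ell)$ in a mixed step is at most $-(1+e^\ell)c\alpha_t/2$. Its expected change given only the past is therefore at most $-c\alpha_0q/2$.

The expected change of $e^{-\ell}$ is at most $e^{-\ell}Nq(e-1)\le2N$. By Jensen's inequality, $\mathbb E[-\ell_{t\wedge\chi}]\le\log(1+2Nt)$. Now sum the changes of $\Phi$, using $\Phi(0)=1$ and $\Phi(\ell)\ge\ell$. ∎

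**Choice of constants.** Let $x=e^{\beta(1/3+\kappa)}$ and $z=e^{2\beta/3}$. For a sum $\Sigma$ of $N-2$ terms from $\{1,x,z\}$, define
$$H=\frac{z-x}{z+x+\Sigma}-\frac{x-1}{x+1+\Sigma}.$$
At $\kappa=0$ we have $z=x^2$, so
$$H=\frac{(x-1)^2\,\Sigma}{(x^2+x+\Sigma)(x+1+\Sigma)}\ge0.$$
If some term of $\Sigma$ is $x$ or $z$, then $x\le\Sigma\le Nx^2$. In that case, for all $\beta\ge\beta_0$,
$$H\ge c_0:=\frac{(1-e^{-\beta_0/3})^2}{3(N+2)}.$$
For each of the finitely many compositions of $\Sigma$, the function $H$ extends continuously to the compact set $(\beta,\kappa)\in[\beta_0,\infty]\times[0,1/6]$. To see this, divide each fraction by the largest term of its denominator. We can therefore fix $\kappa>0$ so small that $H$ differs from its value at $\kappa=0$ by at most $c_0/4$, uniformly in $\beta\ge\beta_0$. Put
$$c=\min\{c_0/8,\ \kappa/(2N)\},\qquad\alpha_1=c/8.$$

Let $P$ be the conditional probability of $a^*$ at $S$, and let $X=(1-P)/P$. Initially $X=M$. One update changes $-\log X$ by
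$$\frac{2\alpha_t}N\sum_{i\in S}\hat A_i\,\big(\mathbf 1\{y_i=a^*\}-P\big). \tag{14}$$
Since $XP\le1$, a change of size at most $2\alpha_tP$ in $\log X$ changes $X$ by at most $4\alpha_t$.

**Part (a).** Here $\hat A_i$ is the reward minus the group mean, so $|\hat A_i|\le1$. Let $q_t$ be the probability of $D$. Let $\chi$ be the first step before which some filler has been drawn twice, or more than $M^{1/4}$ samples have entered $D$.

Before $\chi$, every filler logit lies in $[-1,1]$, so every filler has conditional probability at most $e^2/M$. This follows by induction, because the total change in such a logit is at most $\alpha_0(1+e^2M^{-3/4})\le1$ for large $M$.

The choices following unvisited fillers are still fair. The mean reward of $D$ is therefore at most $1/3+O(M^{-3/4})$, while that of $S$ is at least $1/3+\kappa$. If $n\in\{1,\dots,N-1\}$ samples enter $D$, the expected change in its log-odds is at most
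$$-\frac{2\alpha_0\,n(N-n)}{N^2}\cdot\frac\kappa2\le-c\alpha_0.$$
Lemma 7 gives
$$\mathbb E\sum_{t<M^2\wedge\chi}q_t=O(\log M). \tag{15}$$
By Markov's inequality, the sample count triggers $\chi\le M^2$ with probability $O(M^{-1/4}\log M)$. By a union bound, a repeated filler does so with probability $O(M^{-1/2})$. Thus $\Pr(\chi\le M^2)\to0$.

We now track $X$ using (14). The advantage of $a^*$ is nonnegative, so any group increases $X$ by at most $4\alpha_0$. A group contained in $S$ never increases $X$. If such a group contains both tokens of $S$, it lowers $\log X$ by at least $\alpha_0/(2N)$. This last event has probability at least $(1-q_t)^NP(1-P)$.

Let $\tau$ be the first step with $\pi(a^*)\ge2/3$. Before $\tau$, either $q_t>1/10$, or $q_t\le1/10$ and $P<3/4$. In the second case $XP(1-P)=(1-P)^2\ge1/16$. So there are constants $c',C'>0$, independent of $M$, such that in both cases
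$$\mathbb E[X_{t+1}-X_t\mid\text{past}]\le-c'+C'q_t.$$
Summing and using (15) gives $\mathbb E[\tau\wedge\chi\wedge M^2]=O(M)$. Hence
$$\Pr(\tau>M\log M)\le\Pr(\chi\le M^2)+O(1/\log M)\to0.$$

**Part (b).** Lower the reward of $a^*$ to $1/3+\kappa$. The original and modified runs can be coupled to agree until $a^*$ is first drawn. It therefore suffices to bound the probability of drawing it in the modified run.

In that run, reward $2/3$ is maximal and reward $0$ is minimal. Their advantages are respectively nonnegative and nonpositive. Every update after a filler thus weakly raises the probability of reward $2/3$. Whatever the distribution of the fillers, a sample entering $D$ receives this reward with probability at least $1/2$.

Condition on the past and on which samples enter $S$, and suppose there are $n\in\{1,\dots,N-1\}$ of them. Apply (13) to the branch $S$. For a pair $i\in S$ and $j\in D$, let $\Sigma$ be the sum of the other $N-2$ weights. Averaging over $U_j$ gives
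$$\mathbb E\Big[\frac{U_i-U_j}{U_i+U_j+\Sigma}\ \Big|\ \Sigma\Big]\le-\frac H2.$$
Since $N\ge3$, the sum $\Sigma$ contains a term $x$ or $z$ with probability at least $1/2$. Hence $\mathbb EH\ge c_0/2-c_0/4=c_0/4$. The conditional mean of $\xi_t$ is therefore at most
$$-\frac{\alpha_t\,n(N-n)}N\cdot\frac{c_0}4\le-c\alpha_t.$$
By Lemma 7, the number $Y_t$ of samples entering $S$ in the first $t$ steps satisfies $\mathbb EY_t=O(\log(2+t))$.

Before $a^*$ is drawn, (14) shows that each group entering $S$ changes $\log X$ by at most $2\alpha_tP$. It therefore changes $X$ by at most $4\alpha_t\le1$. Other groups leave $X$ unchanged. As long as $a^*$ has not been drawn and at most $M/2$ samples have entered $S$, we thus have $P\le2/M$. Consequently,
$$
\Pr(a^*\text{ is drawn in the first }t\text{ steps})
\le\Pr(Y_t>M/2)+\frac2M\,\mathbb EY_t
\le\frac4M\,\mathbb EY_t
=O\Big(\frac{\log(2+t)}M\Big).\qquad∎
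$$
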